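\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Sequential confidence estimators and significance tests with exactly Gaussian error probabilities in the moderate deviation zone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized sequential estimators are constructed whose error, multiplied by $\sqrt n$, has exactly the standard Gaussian distribution function on a prescribed interval $[-x_n,x_n]$, under every law of an i.i.d.\ model. For an arbitrary real parameter, such estimators exist for all $n$ and $x_n$ if and only if there are sequential confidence intervals of every prescribed length and level. The continuous first order sample sizes which they can attain locally uniformly are characterized by a central limit theorem and a merely logarithmic tail bound for ordinary estimators. For the expectation, every zone $x_n=o(\sqrt n)$ is reached with $(\sigma^2+o_P(1))n$ observations, provided that the variance is finite and weakly continuous on the model. A known variance suffices, and so does a bound for the kurtosis. First and second kind errors then equal any prescribed $\alpha(n),\beta(n)\le 1/2$ with logarithms of order $o(n)$. In general, neither the sample size nor the zone can be improved. Under a known bound for the $p$-th absolute moment, $p>2$, the best possible tail exponent of the sample size is shown to be $1-1/p$, so that an infinite expected sample size is unavoidable there.
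\end{abstract}

\section{Introduction}

The normal approximation is used to state error probabilities which an estimator or a test has only in the limit. The smaller these probabilities are, the harder it is to justify the statement. The present paper asks when the Gaussian error probabilities can be made exactly true, and how many observations this takes.

The starting point is a note of Richter \cite{Ri}. He considers a shift family with known variance $\sigma^2$, skewness $g_1$ and (excess) kurtosis $g_2$, and adjusts both the Gaussian quantile and the local alternative. The two error probabilities then become asymptotically equivalent to prescribed null sequences $\alpha(n)$ and $\beta(n)$. His proofs rest on Linnik's large deviation theorem \cite{Li}. They need Linnik's exponential moment condition and an Osipov-type condition, which keeps the quantiles in a zone $o(n^\gamma)$ with $\gamma\le 3/10$. He asks what can be done if the higher moments have to be estimated.

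It is shown here that a random sample size, asymptotically equal to the usual one, removes the need for these moments altogether. Linnik's condition is dropped, $\gamma$ is raised to $1/2$, and asymptotic equivalence is replaced by equality (Theorem 3). The variance may be unknown, too, if the kurtosis is bounded. This is a consequence of two characterizations which hold for arbitrary real parameters (Theorems 1 and 2). Theorems 4 and 5 describe the limits of these results.

Exact results of this kind begin with Stein's two-stage test \cite{St} for Gaussian observations. Huber \cite{Hu2} obtained an exactly known law of the relative error for observations in $[0,1]$ by reducing them to coin tosses. For nonparametric classes of unbounded laws, the available results appear to be either asymptotic or conservative. The sequential intervals of Chow and Robbins \cite{CR} and the large deviation theorem of Shao \cite{Sh} for Student's statistic are asymptotic. The bounds in \cite{Ca,HJLO,LV,RM} are conservative. Some restriction of the class is needed even for conservative intervals, see \cite{BS,Si}. Transformations of non-Gaussian data into approximately Gaussian data, with error measured in total variation, are given in \cite{LBP}, and are a special case of the sampling problem studied in \cite{CCDR}.

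Several known ideas enter the proofs. Lemma 1 adapts the successive subtraction by which Keane and O'Brien \cite{KO} construct Bernoulli factories. The exponential bound in the proof of Theorem 3 uses a device of Catoni \cite{Ca}. The contamination arguments go back to \cite{BS}, and a related one is used in \cite{CCDR}. The construction for Theorem 5 combines linear Bernoulli factories \cite{NP,Hu1} with the random selection of a term of a series, as in \cite{RG}. All constructions are meant as existence proofs, and no claim is made about their numerical performance.

Let $X_1,X_2,\dots$ be i.i.d.\ with values in a Polish space and with a law $P$ from a class $\cP$, and let $\theta:\cP\to\R$ be the parameter. Convergence and continuity on $\cP$ refer to weak convergence. The density, distribution function and $q$-quantile of $N(0,1)$ are denoted by $\varphi$, $\Phi$ and $z_q$. Auxiliary randomization is allowed throughout. A \emph{sequential estimator} $(N,Y)$ consists of a stopping time $N$, almost surely finite under every $P\in\cP$, and a statistic $Y$ based on $X_1,\dots,X_N$. For $x>0$, let us call it \emph{$(n,x)$-exact} if
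\begin{equation}\label{exact}
P\big(\sqrt n\,(Y-\theta(P))\le z\big)=\Phi(z)\qquad\text{for all }P\in\cP\text{ and all }|z|\le x .
\end{equation}
Here $n$ measures the precision. The arithmetic mean needs about $\sigma^2n$ observations to have variance $1/n$, so this is the sample size to compare with when $\theta$ is the expectation $\mu$.

In general, $N$ cannot be bounded. If it is, then $P(Y\le y)$ is a polynomial in $p$ under the Bernoulli law with parameter $p$, and cannot equal $\Phi(\sqrt n(y-p))$ on an interval.

\section{Confidence estimation}

\subsection{Exact estimators of a general parameter}

\begin{theorem}
The following statements are equivalent.
\begin{itemize}
\item[(F)] For every $\varepsilon>0$ there is a sequential estimator $T$ with $P(|T-\theta(P)|>\varepsilon)\le\varepsilon$ for all $P\in\cP$.
\item[(E)] For all $n\ge1$ and $x>0$ there is an $(n,x)$-exact estimator.
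\end{itemize}
Both are true if $\theta$ is continuous on $\cP$.
\end{theorem}

The next theorem says that, to first order and in probability, exactness needs no more observations than its usual asymptotic substitutes.

\begin{theorem}
Let $0<\gamma\le\frac12$, and let $v:\cP\to[0,\infty)$ be continuous. The following statements are equivalent.
\begin{itemize}
\item[(A)] For every $P\in\cP$, every $w>v(P)$ and every sequence $b_m\to\infty$ with $b_m=o(m^\gamma)$, there are a number $\tau\in[0,w]$, and statistics $\hat\theta_m$ and events $A_m$ based on $X_1,\dots,X_m$, with the following properties. Whenever $P_m\to P$ in $\cP$,
\begin{equation}\label{clt}
P_m(A_m)\to1,\qquad \sqrt m\,(\hat\theta_m-\theta(P_m))\to N(0,\tau)\ \text{ in law under }P_m,
\end{equation}
and, for all $u_m\to\infty$ with $u_m\le b_m$,
\begin{equation}\label{mdp}
\limsup_{m\to\infty}\frac1{u_m^2}\ln P_m\big(A_m\cap\{\sqrt m\,|\hat\theta_m-\theta(P_m)|\ge u_m\}\big)\le-\frac1{2w}.
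\end{equation}
\item[(B)] For every sequence $0<x_n=o(n^\gamma)$ there are $(n,x_n)$-exact estimators $(N_n,Y_n)$, $n\ge1$, such that $N_n/n\to v(P)$ in $P_n$-probability whenever $P_n\to P$ in $\cP$.
\end{itemize}
If \eqref{mdp} is omitted from (A), then (B) still follows for all bounded sequences $x_n$.
\end{theorem}

The statistics and events in (A) may depend on the point $P$. If $A_m$ is the whole sample space, then \eqref{mdp} is the upper bound of a locally uniform moderate deviation principle. No term of the Cram\'er series enters it.

\subsection{Expectation estimation}

Now let the observations take values in $\R^d$, with expectation $\mu(P)$ and covariance matrix $\Sigma(P)$. Let $f$ be continuously differentiable on an open set containing all $\mu(P)$, $P\in\cP$, and put
\[
\theta(P)=f(\mu(P)),\qquad v(P)=\nabla f(\mu(P))^\top\,\Sigma(P)\,\nabla f(\mu(P)).
\]
For $d=1$ and $\theta=\mu$ this is $v(P)=\sigma^2(P)$.

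\begin{theorem}
If $\operatorname{tr}\Sigma(P)$ is finite and continuous on $\cP$, then for every sequence $0<x_n=o(\sqrt n)$ there are $(n,x_n)$-exact estimators $(N_n,Y_n)$ such that, for every $P\in\cP$,
\[
N_n/n\to v(P)\quad\text{in probability},\qquad n\to\infty .
\]
\end{theorem}

\begin{remark}
The assumption holds for each of the following classes, where $p>2$ and $K<\infty$ are given:
\begin{itemize}
\item[(i)] all laws on $\R$ with a given variance;
\item[(ii)] all laws on $\R^d$ with $E|X|^p\le K$;
\item[(iii)] all laws on $\R$ with $0<\sigma<\infty$ and $E|X-\mu|^p\le K\sigma^p$.
\end{itemize}
Class (i) contains all shift families of \cite{Ri} with that variance at once. For $p=4$, class (iii) is defined by a bound for the kurtosis, with location and scale left free.
\end{remark}

\subsection{One- and two-sided confidence intervals}

Put $CI^u=[Y_n-z_{1-\alpha(n)}/\sqrt n,\infty)$, and assume that $\alpha(n),\beta(n)\in(0,\frac12]$ satisfy
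\begin{equation}\label{os}
\ln\min\{\alpha(n),\beta(n)\}=o(n),\qquad n\to\infty .
\end{equation}
Because $z_{1-\alpha}^2\le-2\ln\alpha$, the choice $x_n=1+\max\{z_{1-\alpha(n)},z_{1-\beta(n)}\}$ is allowed in Theorem 3. Relation \eqref{exact} therefore gives the following result.

\begin{corollary}
Under \eqref{os} and the assumption of Theorem 3, for every $n$ and every $P\in\cP$,
\begin{gather*}
P\big(CI^u\text{ does not cover }\theta(P)\big)=\alpha(n),\\
P\big(CI^u\text{ covers }\theta(P)-(z_{1-\alpha(n)}-z_{\beta(n)})/\sqrt n\,\big)=\beta(n).
\end{gather*}
For all $\alpha_1,\alpha_2\in[\Phi(-x_n),\frac12]$, the interval $[Y_n-z_{1-\alpha_1}/\sqrt n,\;Y_n+z_{1-\alpha_2}/\sqrt n\,]$ misses $\theta(P)$ with probability $\alpha_1+\alpha_2$.
\end{corollary}

\subsection{Sharpness}

The first result concerns the sample size and the zone in Theorem 3.

\begin{theorem}
Let $(N_n,Y_n)$ be any $(n,x_n)$-exact estimators in the setting of Section 2.2.
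\begin{itemize}
\item[(a)] Let $x_n\to\infty$ and $P\in\cP$. Assume that, for every bounded $\psi$ with $E_P\psi=0$, the law $(1+\lambda\psi)P$ belongs to $\cP$ for all small $\lambda>0$. Then $P(N_n\le cn)\to0$ for every $c<v(P)$.
\item[(b)] Let $\theta=\mu$ and $x_n\ge\delta\sqrt n$ for some $\delta>0$. Assume that $\cP$ contains the Bernoulli laws with parameters near some $p_0\in(0,1)\setminus\{\frac12\}$, and let $P$ be the one with parameter $p_0$. Then $P(N_n\le cn)\to0$ for some $c>\sigma^2(P)$.
\end{itemize}
\end{theorem}

Both parts apply to the class $\{g_2\le K\}$ with $K>-2$, part (a) at every $P$ with $g_2<K$.

\begin{remark}
On this class, the restriction to a bounded zone in \eqref{exact} cannot be removed at any price. There is no sequential estimator for which the whole law of $Y-\mu(P)$ is independent of $P$.
\end{remark}

The second result concerns moment conditions and the tail of the sample size.

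\begin{theorem}
Let $\theta=\mu$ and $p\ge1$, and let $\cP$ consist of all laws on $\R$ with $E|X|^p\le1$.
\begin{itemize}
\item[(a)] An $(n,x)$-exact estimator exists if and only if $p>1$. Each one satisfies
\[
\limsup_{t\to\infty}t^{1-1/p}P(N>t)>0,
\]
and hence $E_PN=\infty$, for every $P$ with $E|X|^p<1$.
\item[(b)] If $1<p\le2$ and $x_n\ge2$, then $N_n/n\to\sigma^2(P)$ in probability fails for all $(n,x_n)$-exact estimators and all $P$ with $EX^2\le\frac12$.
\item[(c)] If $p>2$, then the estimators in Theorem 3 can be chosen such that, with constants $C_n<\infty$,
\[
P(N_n>t)\le C_n\,t^{-(1-1/p)}\qquad\text{for all }t>0\text{ and }P\in\cP .
\]
\end{itemize}
\end{theorem}

By (b), continuity of the variance in Theorem 3 cannot be replaced by boundedness.

\section{Testing}

Consider the hypothesis $H_0:\theta\le\theta_0$ and the alternative $H_A:\theta>\theta_0$. With the estimator of Corollary 1, reject $H_0$ if $\sqrt n(Y_n-\theta_0)>z_{1-\alpha(n)}$. By \eqref{exact},
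\[
P(\text{reject }H_0)=\Phi\big(\sqrt n(\theta(P)-\theta_0)-z_{1-\alpha(n)}\big)
\]
whenever the argument of $\Phi$ lies in $[-x_n,x_n]$. To the left of this range the probability is at most $\Phi(-x_n)$, and to the right it is at least $\Phi(x_n)$. Within the range, the power function is thus that of the Gauss test, whatever the shape of $P$.

\begin{corollary}
Assume \eqref{os} and the condition of Theorem 3, and put $\theta_{1,n}=\theta_0+(z_{1-\alpha(n)}-z_{\beta(n)})/\sqrt n$. For every $n$ and every $P\in\cP$,
\begin{align*}
P(\text{reject }H_0)&\le\alpha(n)\quad\text{if }\theta(P)\le\theta_0,\\
P(\text{do not reject }H_0)&\le\beta(n)\quad\text{if }\theta(P)\ge\theta_{1,n},
\end{align*}
with equality if $\theta(P)=\theta_0$ and $\theta(P)=\theta_{1,n}$, respectively.
\end{corollary}

Neither the quantile nor the local alternative has to be adjusted.

\section{Application to exponential families}

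Let $dP_\vartheta/d\nu(x)=e^{\vartheta x-B(\vartheta)}$, where the measure $\nu$ on $\R$ is not concentrated at one point and $\vartheta$ runs through the interior of the natural parameter space. For this family, \cite{Ri} gives the asymptotic first kind error of a skewness adjusted test in zones with $\gamma\le\frac14$.

The function $\vartheta\mapsto E_\vartheta\arctan X$ has the positive derivative $\operatorname{Cov}_\vartheta(X,\arctan X)$. Hence $P_{\vartheta_m}\to P_\vartheta$ implies $\vartheta_m\to\vartheta$, and the variance $B''(\vartheta)$ is weakly continuous. Theorem 3 with $f=(B')^{-1}$ yields the following.

\begin{proposition}
Assume \eqref{os}, and let $\vartheta_0$ and $\vartheta_{1,n}=\vartheta_0+(z_{1-\alpha(n)}-z_{\beta(n)})/\sqrt n$ be interior points. Then there are sequential tests of $\vartheta\le\vartheta_0$ against $\vartheta\ge\vartheta_{1,n}$ whose maximal error probabilities equal $\alpha(n)$ and $\beta(n)$, and for which $N_n/n\to1/B''(\vartheta)$ in $P_\vartheta$-probability for every $\vartheta$.
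\end{proposition}

\section{Proofs}

The estimators are built in two parts. The first part returns a value with probability close to one, and its error probabilities stay below the Gaussian ones. The second part supplies exactly the missing mass.

For fixed $n$ and $x$ we estimate $\xi=\xi(P)=\sqrt n\,\theta(P)$, and divide the result by $\sqrt n$ at the end. A \emph{kernel} is a jointly measurable random function $h(y)$, $y\in\R$, computed from an almost surely finite sequential experiment, such that $\int h\le1$ and $0\le h\le H$ for a constant $H$. To \emph{execute} $h$ means to perform the experiment and then, with probability $\int h$, to return a value drawn from $h/\int h$. Otherwise nothing is returned. The returned value has the subprobability density $q(y)=E_Ph(y)$. Call $h$ \emph{admissible} if there is a $c>0$ such that, for all $P\in\cP$,
\begin{equation}\label{adm}
q(\xi+z)\le\varphi(z)-c\quad(|z|\le x),\qquad \int_{\pm z>x}q(\xi+z)\,dz\le\Phi(-x)-c .
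\end{equation}

\begin{lemma}
Let (F) hold and let $h$ be admissible. Then there is an $(n,x)$-exact estimator which first executes $h$, and stops with the returned value if there is one.
\end{lemma}

\begin{proof}
We construct a kernel $k$, based on fresh observations, such that $h'=h+(1-\int h)k$ is admissible and $E_P\int k\ge\frac14$ for all $P$.

Let $I=[\xi-x,\xi+x]$, $I_+=[\xi+x+1,\xi+x+2]$ and $I_-=[\xi-x-2,\xi-x-1]$. Put
\[
r(y)=\varphi(y-\xi)-q(y),\qquad r_\pm=\Phi(-x)-\int_{\pm(y-\xi)>x}q(y)\,dy,
\]
and $R=r1_I+r_+1_{I_+}+r_-1_{I_-}$. Then $r\ge c$ on $I$ and $r_\pm\ge c$. Moreover $a:=\int R=1-\int q\ge2c$.

Take $T$ with $P(|T-\xi|>\varepsilon)\le\varepsilon$ for all $P$, and let $\hat q$ be the average of $J$ independent copies of $h$. Define $\hat r,\hat r_\pm$ by substituting $(T,\hat q)$ for $(\xi,q)$ and taking positive parts. Form $\hat R$ from them, with $T$ in place of $\xi$ in the three intervals, and set
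\[
k=\frac{\hat R}{2\max\{c,\int\hat R\}} .
\]
This is a kernel bounded by $1/(2c)$.

Let $\varepsilon\to0$ and $J\to\infty$. All of the following limits are uniform in $P$ and $y$. We have $E_P|\hat q(y)-q(y)|\le H/\sqrt J$. The integral of $\hat q$ over a fixed half-line has variance at most $1/J$, and it changes by at most $H|T-\xi|$ if the endpoint is moved by $T-\xi$. Since $\varphi$ is Lipschitz, it follows that $\int|\hat R-R|\to0$ in probability. Hence
\begin{equation}\label{l1}
E_P\int\Big|k-\frac R{2a}\Big|\to0 .
\end{equation}
If $y\in I$ and $|T-\xi|<1$, then $\hat R(y)\le\hat r(y)$, and $\hat r(y)-r(y)\to0$ in probability. As $k$ is bounded, this gives
\[
a\,E_Pk(y)\le\tfrac12r(y)+o(1),\qquad y\in I.
\]
By \eqref{l1}, the masses of $aE_Pk$ to the right and to the left of $I$ are $\frac12r_\pm+o(1)$, and $E_P\int k\to\frac12$. Since $E_Ph'=q+aE_Pk$, suitable $\varepsilon$ and $J$ give \eqref{adm} for $h'$ with $c/4$ in place of $c$, as well as $E_P\int k\ge\frac14$.

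Repeat this step with $h'$, and so on, to obtain kernels $k_1,k_2,\dots$. Execute $h,k_1,k_2,\dots$ on fresh observations until a value is returned. The probability of passing $k_j$ is at most $(3/4)^j$, so the procedure stops almost surely. By \eqref{adm} and monotone convergence, the error has a density at most $\varphi$ on $[-x,x]$, and mass at most $\Phi(-x)$ on each side of this interval. These bounds add up to one, so they are all attained.
\end{proof}

Choose a convergence determining sequence of continuous functions $f_i$ with values in $[0,1]$. Then $\rho(P,Q)=\sum_{i\ge1}2^{-i}|\int f_i\,d(P-Q)|$ metrizes weak convergence, and $(\cP,\rho)$ is separable. The empirical law $\hat P_k$ of $k$ observations satisfies $E_P\rho(\hat P_k,P)\le1/(2\sqrt k)$. By the bounded differences inequality,
\begin{equation}\label{conc}
P\big(\rho(\hat P_k,P)\ge s\big)\le e^{-ks^2/2}\qquad\text{if }s\ge k^{-1/2}.
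\end{equation}

\begin{lemma}
Assume that for all $P\in\cP$ and $\varepsilon>0$ there is a statistic $T$ of fixed sample size with $P'(|T-\theta(P')|>\varepsilon)\le\varepsilon$ for all $P'\in\cP$ near $P$. Then (F) holds.
\end{lemma}

\begin{proof}
By Lindel\"of's theorem, $\cP$ is covered by countably many open balls, with centres $Q_i$ and radii $\rho_i$, such that a statistic $T_i$ has the stated property on the ball of radius $2\rho_i$ around $Q_i$. Choose $s_k\to0$ with $s_k\ge k^{-1/2}$ and $\sum_ke^{-ks_k^2/2}\le\varepsilon$. Sample until $\rho(\hat P_k,Q_i)+s_k<2\rho_i$ for some $i$, which happens almost surely. Take the least such $i$, and compute $T_i$ from fresh observations. By \eqref{conc}, the error exceeds $\varepsilon$ with probability at most $2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
(E) implies (F) by taking first $x$ and then $n$ large. The converse is Lemma 1 with $h=0$. If $\theta$ is continuous, then Lemma 2 applies with the constant statistic $T=\theta(P)$.
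\end{proof}

\begin{lemma}
Assume (A). Fix $0<x_n=o(n^\gamma)$, $Q\in\cP$ and an integer $j\ge2$. Then there are uniformly bounded kernels $h_n$, based on $\lceil(v(Q)+2/j)n\rceil$ observations, and numbers $n_0$ and $\rho_0>0$ with the following property. For all $n\ge n_0$ and all $P\in\cP$ with $\rho(P,Q)<2\rho_0$, the function $q=E_Ph_n$ satisfies
\begin{gather}
q(\xi+z)\le\Big(1-\frac1{2j}\Big)\varphi(z)\quad(|z|\le x_n),\qquad
\int_{\pm z>x_n}q(\xi+z)\,dz\le\Big(1-\frac1{2j}\Big)\Phi(-x_n),\label{loc1}\\
\int q\ge1-\frac3j,\qquad |v(P)-v(Q)|\le\frac1j .\label{loc2}
\end{gather}
For bounded $x_n$, condition \eqref{mdp} is not needed.
\end{lemma}

\begin{proof}
Put $w=v(Q)+1/j$, $w'=w+1/j$ and $m=m(n)=\lceil w'n\rceil$. Apply (A) at $Q$ with this $w$ and with
\[
b_m=1+\ln m+\max\{\sqrt{m/n}\;x_n:\ m(n)=m\},\qquad\max\emptyset=0 .
\]
Let $\varphi_s$ be the density of $N(0,s)$, where $s=1-\tau/w'\in(0,1]$, and define
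\[
g(z)=\Big(1-\frac1j\Big)\varphi_s(z)\min\{1,(j-|z|)_+\},\qquad h_n(y)=g(y-\sqrt n\,\hat\theta_m)\,1_{A_m}.
\]
The function $g$ is bounded and Lipschitz, vanishes outside $[-j,j]$, and has $\int g\ge1-2/j$.

If the assertion were false, one of the inequalities would fail along a subsequence of values of $n$, at laws $P^{(n)}\to Q$. We may assume that $m(n)$ increases strictly along it. Then \eqref{clt} and \eqref{mdp} apply, because the gaps in the sequence of laws can be filled with $Q$. In particular,
\[
W_n=\sqrt n\,(\hat\theta_m-\theta(P^{(n)}))\to N(0,1-s)\quad\text{in law}.
\]
The inequalities \eqref{loc2} hold eventually, since $P^{(n)}(A_m)\to1$ and $v$ is continuous.

Suppose that the first inequality in \eqref{loc1} fails at points $z_n$. After passing to a further subsequence, either $z_n\to z\in\R$ or $|z_n|\to\infty$. In the first case,
\[
\limsup q(\xi+z_n)\le\lim Eg(z_n-W_n)\le(1-1/j)\varphi(z).
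\]
In the second case, \eqref{mdp} with $u_m=\sqrt{m/n}\,(|z_n|-j)$ gives
\[
q(\xi+z_n)\le\sup g\cdot P^{(n)}\big(A_m\cap\{|W_n|\ge|z_n|-j\}\big)
\le\exp\Big\{-\Big(\frac{w'}w-o(1)\Big)\frac{z_n^2}2\Big\}=o(\varphi(z_n)).
\]
Both cases contradict the supposition.

The tail integrals are treated in the same two cases. If $x_n\to x<\infty$, their upper limit is at most $(1-1/j)\Phi(-x)$ by the convergence of $W_n$. If $x_n\to\infty$, they are at most $P^{(n)}(A_m\cap\{|W_n|\ge x_n-j\})=o(\Phi(-x_n))$. For bounded $x_n$ only the first case occurs, here and above.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Assume (A). Fix $P$ and $\varepsilon$. If, for every $m$, some $P_m$ within distance $1/m$ of $P$ had $P_m(|\hat\theta_m-\theta(P_m)|>\varepsilon)>\varepsilon$, then \eqref{clt} would fail. So Lemma 2 applies, and (F) holds.

For each $j$, countably many of the balls $\{\rho(\cdot,Q)<\rho_0\}$ from Lemma 3 cover $\cP$. Enumerate the selected balls, for all $j$ together, by $i=1,2,\dots$. Ball $i$ comes with a centre $Q_i$, a radius $\rho_i$, an integer $j_i$, a threshold $n_i$, and kernels $h_{n,i}$ bounded by some $H_i$. Put
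\[
y_n=\max\{x_n,\ln n\},\qquad s_n=(y_n^2/n)^{1/4}\to0,\qquad k=\lceil ns_n\rceil=o(n).
\]
Draw a pilot sample of size $k$, and call $i$ \emph{eligible} if
\[
\max\{i,j_i,n_i,H_i\}\le n\qquad\text{and}\qquad\rho(\hat P_k,Q_i)+s_n<2\rho_i .
\]
Select the first eligible $i$ with maximal $j_i$, and let $h=h_{n,i}$, computed from fresh observations. If no index is eligible, let $h=0$.

Let $P\in\cP$ be arbitrary. If $\rho(\hat P_k,P)<s_n$, then \eqref{loc1} and \eqref{loc2} hold at $P$ for every eligible index. Since $ks_n^2\ge y_n^2/s_n$, the complementary event has probability at most $e^{-y_n^2}$ for large $n$, by \eqref{conc}. Therefore $q=E_Ph$ satisfies
\begin{gather*}
q(\xi+z)\le\Big(1-\frac1{2n}\Big)\varphi(z)+ne^{-y_n^2}\qquad(|z|\le x_n),\\
\int_{\pm z>x_n}q(\xi+z)\,dz\le\Big(1-\frac1{2n}\Big)\Phi(-x_n)+e^{-y_n^2}.
\end{gather*}
As $y_n\ge\ln n$, we have $n^2e^{-y_n^2}=o(\min\{\varphi(y_n),\Phi(-y_n)\})$. Thus $h$ is admissible for all large $n$. For the remaining $n$ use $h=0$. Lemma 1 now yields $(n,x_n)$-exact estimators.

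Let $P_n\to P$. For each $j$, the law $P$ lies in a ball $i$ with $j_i=j$, and this index is eligible with $P_n$-probability tending to one. Hence the selected $j_i$ tends to infinity in probability. By \eqref{loc2}, with probability tending to one $h$ returns a value and
\[
N_n=k+\lceil(v(Q_i)+2/j_i)n\rceil,\qquad |v(Q_i)-v(P_n)|\le1/j_i .
\]
This proves (B), and also the last assertion of the theorem.

Conversely, assume (B), and let $P$, $w$ and $b_m$ be given. Put $n(m)=\lceil m/w\rceil$ and
\[
x_n=1+\ln n+\max\{\sqrt{n/m}\;b_m:\ n(m)=n\}=o(n^\gamma).
\]
Let $A_m=\{N_{n(m)}\le m\}$, and let $\hat\theta_m=Y_{n(m)}$ on $A_m$ and $\hat\theta_m=0$ otherwise. If $P_m\to P$, then $P_m(A_m)\to1$, because $m/n(m)\to w>v(P)$. (Argue along subsequences on which $n(m)$ increases strictly.) Now \eqref{exact} gives \eqref{clt} with $\tau=w$. It also bounds the probability in \eqref{mdp} by $2\Phi(-u_m\sqrt{n(m)/m})$, which proves (A).
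\end{proof}

\begin{proof}[Proof of Theorem 3]
We verify (A) with $\gamma=\frac12$. Let $P_m\to P$ in $\cP$, and write $\mu_m,\Sigma_m$ and $\mu,\Sigma$ for the moments. Tightness and the boundedness of $\operatorname{tr}\Sigma_m$ imply that $\mu_m$ is bounded. Hence the second moments are bounded, so $\mu_m\to\mu$ and $E_{P_m}|X|^2\to E_P|X|^2$. Thus $|X|^2$ is uniformly integrable under $(P_m)$, $\Sigma_m\to\Sigma$, and $v$ is continuous.

Put $\hat\theta_m=f(\bar X_m)$, with $f=0$ outside its domain. Lindeberg's theorem and the delta method give the limit law in \eqref{clt} with $\tau=v(P)$. Let $\lambda_m=(b_m/\sqrt m)^{1/2}\to0$ and $\omega_m(t)=\min\{\lambda_m|t|^3,t^2\}$. For a constant $\kappa\in(0,1)$ to be chosen, define
\[
A_m=\Big\{|\bar X_m-\mu|\le\kappa,\quad\frac1m\sum_{i=1}^m\omega_m(|X_i-\mu|)\le\kappa\Big\}.
\]
By uniform integrability $E_{P_m}\omega_m(|X-\mu|)\to0$, so $P_m(A_m)\to1$.

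For all real $t$,
\[
t-\ln(1+t+t^2/2)\le\min\{|t|^3,t^2\}.
\]
Indeed, the left side is nonpositive for $t\le0$, and for $t>0$ its derivative is at most $\min\{t^2,t\}/2$. Also, $\omega_m(s+t)\le8\omega_m(s)+8\omega_m(t)$. Fix a vector $e\ne0$, put $Z_i=e^\top(X_i-\mu_m)$, and let $0<\lambda|e|\le\lambda_m$. On $A_m$ we obtain
\[
\lambda\sum_{i=1}^mZ_i\le\sum_{i=1}^m\ln\big(1+\lambda Z_i+\tfrac12\lambda^2Z_i^2\big)+8m\lambda^2|e|^2\big(\kappa+|\mu_m-\mu|^2\big).
\]
The exponential of the sum of logarithms has expectation at most $\exp\{m\lambda^2e^\top\Sigma_me/2\}$. Put $D=\bar X_m-\mu_m$ and $s_e=e^\top\Sigma e+17\kappa|e|^2$. For $0<t=O(b_m/\sqrt m)$ and large $m$, the choice $\lambda=t/s_e$ is allowed, and Markov's inequality yields
\begin{equation}\label{cat}
P_m\big(A_m\cap\{|e^\top D|\ge t\}\big)\le2\exp\{-mt^2/(2s_e)\}.
\end{equation}

Let $a=\nabla f(\mu)$ and $\eta\in(0,1)$. If $\kappa$ is small and $m$ is large, then on $A_m$
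\[
|f(\bar X_m)-f(\mu_m)-a^\top D|\le\eta^2\max_l|D_l| .
\]
There, $|\hat\theta_m-\theta(P_m)|\ge t$ implies $|a^\top D|\ge(1-\eta)t$ or $\max_l|D_l|\ge t/\eta$. Take $t=u_m/\sqrt m$, and apply \eqref{cat} to $a$ and to the unit vectors. The upper limit in \eqref{mdp} is then at most
\[
-\frac12\min\Big\{\frac{(1-\eta)^2}{v(P)+17\kappa|a|^2},\ \frac1{\eta^2(\operatorname{tr}\Sigma+17)}\Big\},
\]
where the first term is absent if $a=0$. This is at most $-1/(2w)$ if first $\eta$ and then $\kappa$ is chosen small, depending only on $P$ and $w$. Theorem 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Remark 1]
Case (i) is trivial, and (ii) follows from uniform integrability. In case (iii), let $P_m\to P$, and let $U_m,U_m'$ be independent with law $P_m$. The variables $(U_m-U_m')^2/\sigma_m^2$ are uniformly integrable and have mean $2$. Along a subsequence with $\sigma_m\to\infty$ they would tend to zero in probability, which is impossible. So $\sigma_m$ is bounded. Then $\mu_m$ and the $p$-th moments are bounded, too, and the variances converge.
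\end{proof}

\begin{proof}[Proof of Theorem 4]
Let $c>0$, and let $P_n'\in\cP$ be such that $d_n=\sqrt n\,|\theta(P_n')-\theta(P)|\to\infty$ and $d_n\le x_n$. Let $\Lambda_n$ be the logarithm of the likelihood ratio of $P$ to $P_n'$ for $\lfloor cn\rfloor$ observations. We claim that, for any $\varepsilon>0$,
\begin{equation}\label{com}
P\big(\Lambda_n>(1-\varepsilon)d_n^2/2\big)\to0\quad\text{implies}\quad P(N_n\le cn)\to0 .
\end{equation}
Indeed, put $G_n=\{N_n\le cn,\ \sqrt n\,|Y_n-\theta(P)|\le\sqrt{d_n}\}$. By \eqref{exact}, $P_n'(G_n)\le\Phi(\sqrt{d_n}-d_n)$ and $P(N_n\le cn)\le P(G_n)+o(1)$. A change of measure gives $P(G_n)\le e^{(1-\varepsilon)d_n^2/2}P_n'(G_n)+o(1)\to0$.

(a) We may assume $0<c<v(P)$. Let $a=\nabla f(\mu(P))$. By truncating and standardizing $a^\top X$, we find a bounded $\psi$ with $E\psi=0$, $E\psi^2=1$ and $\Delta=E(\psi\,a^\top X)>\sqrt c$. Take
\[
P_n'=(1+\lambda_n\psi)P,\qquad\lambda_n=\frac{\min\{x_n,n^{1/4}\}}{2\Delta\sqrt n}.
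\]
Then $d_n\sim\sqrt n\,\lambda_n\Delta$. Under $P$, the sum $\Lambda_n=-\sum_{i\le cn}\ln(1+\lambda_n\psi(X_i))$ has mean $(c/\Delta^2+o(1))d_n^2/2$ and variance $O(d_n^2)$. So \eqref{com} applies.

(b) Let $P_n'$ be the Bernoulli law with parameter $p_0+t$. The Kullback--Leibler divergence of $P$ from it is
\[
I(t)=\frac{t^2}{2\sigma^2}-\frac{(1-2p_0)t^3}{3\sigma^4}+O(t^4),\qquad\sigma^2=p_0(1-p_0).
\]
Hence there are a small $t$ with $0<|t|\le\delta$ and a $c>\sigma^2$ such that $cI(t)<t^2/2$. Since $d_n^2=nt^2$ and $\Lambda_n/n\to cI(t)$ in probability, \eqref{com} applies again.
\end{proof}

\begin{proof}[Proof of Remark 2]
Fix $P$ in the class, and choose $m$ and $y$ with $P(N\le m,Y\le y)>0$. The mixture $P_t=\frac12P+\frac12P(\cdot-t)$ has $g_2\to-2$ as $t\to\infty$, so it belongs to the class for large $t$. Now $\mu(P_t)\to\infty$, whereas $P_t(Y\le y)\ge2^{-m}P(N\le m,Y\le y)$. The laws of $Y-\mu(P_t)$ are therefore not even tight.
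\end{proof}

\begin{proof}[Proof of Theorem 5]
(a) For $p>1$ the expectation is continuous on $\cP$, so Theorem 1 gives existence. Now let $p\ge1$, let $(N,Y)$ be $(n,x)$-exact, and let $b=(1-E_P|X|^p)^{1/p}>0$. Put $t=b\varepsilon^{-1/p}$ and $P'=(1-\varepsilon)P+\varepsilon\delta_t$. Then $P'\in\cP$, and $\mu'-\mu\sim b\varepsilon^{1-1/p}$ as $\varepsilon\to0$.

A sample from $P'$ arises from a sample from $P$ by replacing each observation independently with probability $\varepsilon$. The two runs of the estimator agree unless one of the first $N$ observations is replaced. Hence
\[
\varepsilon\int_0^{1/\varepsilon}P(N>s)\,ds=E_P\min\{1,\varepsilon N\}\ge P(Y\le\mu)-P'(Y\le\mu).
\]
By \eqref{exact}, the right side is at least $\frac12-\Phi(-\min\{x,\sqrt n(\mu'-\mu)\})$. For small $\varepsilon$ this exceeds a positive multiple of $\varepsilon^{1-1/p}$. For $p=1$ this contradicts $N<\infty$, and for $p>1$ it excludes $P(N>s)=o(s^{-(1-1/p)})$.

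(b) Take $P'=(1-\varepsilon)P+\varepsilon\delta_t$ with $\varepsilon=2/n$ and $t=\sqrt n/2$. Its second moment is at most one, so $P'\in\cP$. Also $\sqrt n(\mu'-\mu)\to1$. If $N_n/n\to\sigma^2(P)\le\frac12$ in probability, then
\[
P'(Y_n\le\mu)\ge(1-2/n)^{0.55n}\,P(Y_n\le\mu,\ N_n\le0.55n)\to\tfrac12e^{-1.1}>0.166 .
\]
But the left side tends to $\Phi(-1)<0.159$.

(c) We use the following result of Huber \cite{Hu1}. Let $C>1$ and $\varepsilon\in(0,1)$ be given, and suppose that coins with an unknown success probability $\pi\le(1-\varepsilon)/C$ are available. Then a coin with success probability $C\pi$ can be produced from at most $9.5\,C/\varepsilon$ tosses on average.

Fix $n$ and $x=x_n$. Constants may depend on $n$, $x$ and $p$, but not on $P$. Let $h$ be the kernel from the proof of Theorem 2, built for the zone $x_n+1$. It uses a bounded number of observations, and it satisfies \eqref{adm} with $x+1$ in place of $x$. The convergence $N_n/n\to\sigma^2(P)$ depends only on $h$. It remains to replace the continuation of Lemma 1 by a faster one.

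\emph{Step 1: a bounded unbiased estimator of $\xi$.} For $j\ge1$, one observation yields a coin with success probability
\[
a_j^\pm=2^{-j-1}E\big(X^\pm1_{\{2^j<|X|\le2^{j+1}\}}\big)\le2^{-jp}.
\]
Huber's result gives a coin with success probability $c_j^\pm=2^{jp-1}a_j^\pm\le\frac12$ from $O(2^{jp})$ observations on average. We have
\[
\mu=E\big(X1_{\{|X|\le2\}}\big)+4\sum_{j\ge1}2^{-j(p-1)}(c_j^+-c_j^-).
\]
Estimate the first term from one observation. For the series, select $j$ with probability proportional to $2^{-j(p-1)}$ and toss the two coins. After scaling, this gives $W$ with $EW=\xi$ and $|W|\le K$ for a constant $K$. By Jensen's inequality, the number $S$ of observations used satisfies
\begin{equation}\label{cost}
E\min\{1,S/t\}\le C\sum_{j\ge1}2^{-j(p-1)}\min\{1,2^{jp}/t\}\le C't^{-(1-1/p)},\qquad t\ge1 .
\end{equation}

Call a quantity depending on $P$, and possibly on $y$, \emph{accessible} if it has a uniformly bounded unbiased estimator which uses a uniformly bounded expected number of copies of $W$ and $h$. Linear combinations and products of accessible quantities are accessible, and so is $q(y)$.

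\emph{Step 2: $F(y-\xi)$ is accessible if $F$ is smooth with compact support.} For real $\omega$, put $M=\lceil1+K^2\omega^2\rceil$ and $u=\omega/M$. Let $L$ take the value $l\ge2$ with probability $2^{1-l}$, and let $W_0,W_1,\dots$ be independent copies of $W$. The variable
\[
1-iuW_0+2^{L-1}(-iu)^L\,W_1\cdots W_L/L!
\]
has expectation $e^{-iu\xi}$ and modulus at most $1+2u^2K^2$. A product of $M$ independent such variables is unbiased for $e^{-i\omega\xi}$, has modulus at most $e^2$, and uses $4M$ copies of $W$ on average. Now write
\[
F(y-\xi)=\int e^{i\omega y}e^{-i\omega\xi}\hat F(\omega)\,d\omega,\qquad\text{where }\int(1+\omega^2)|\hat F(\omega)|\,d\omega<\infty .
\]
Drawing $\omega$ with density proportional to $|\hat F|$ and taking the real part gives the required estimator.

\emph{Step 3: sampling the missing mass.} Put $A=\sqrt n+x+2$ and $\varepsilon=c/(4A)$, and recall that $|\xi|\le\sqrt n$. Let $\chi$ be smooth with $1_{[-x,x]}\le\chi\le1_{[-x-1,x+1]}$, and put $\chi_\pm(z)=(1-\chi(z))1_{\{\pm z>0\}}$. Let $\Gamma$ be the measure which has the density
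\[
r(y)=\chi(y-\xi)\big(\varphi(y-\xi)-q(y)\big)+\varepsilon\big(1-\chi(y-\xi)\big)
\]
on $[-A,A]$ and, at the points $\pm A$, the masses
\[
r_\pm=\int\chi_\pm(y-\xi)\big(\varphi(y-\xi)-q(y)-\varepsilon1_{[-A,A]}(y)\big)\,dy .
\]
Admissibility in the zone $x+1$ gives $r(y)\ge\varepsilon$ and $r_\pm\ge c/2\ge\varepsilon$. By construction, $q(y)\,dy+\Gamma(dy)$ has the density $\varphi(y-\xi)$ on $|y-\xi|\le x$ and the mass $\Phi(-x)$ on each side. It therefore suffices to draw from the normalized $\Gamma$ whenever $h$ returns nothing.

By Step 2, $r(y)$ is accessible. The same is true of $\chi_\pm(y-\xi)$. Indeed, clipping $y$ to $[-A,A]$ does not change this value, and on $[-2A,2A]$ the function $\chi_\pm$ agrees with a smooth function of compact support. Drawing $y$ by executing $h$, or uniformly from $[-A,A]$, then shows that $r_\pm$ is accessible.

Let $K_1>\varepsilon$ bound all these estimators, and let $r$ stand for $r(y)$ or $r_\pm$. One estimate of $r$ yields a coin with success probability $(1-r/K_1)/2$. Since $r\ge\varepsilon$, Huber's result doubles this probability at bounded expected cost. The complementary event has probability $r/K_1$. Use it as the acceptance event in rejection sampling, with proposals proportional to Lebesgue measure on $[-A,A]$ plus unit masses at $\pm A$. Each proposal is accepted with probability at least $\varepsilon/K_1$, and the accepted one has the required law.

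By Wald's identity, the whole procedure uses a bounded expected number of copies of $W$ and $h$. The function $s\mapsto\min\{1,s/t\}$ is subadditive. Wald's identity and \eqref{cost} therefore give
\[
P(N_n>t)\le E_P\min\{1,N_n/t\}\le C_n\,t^{-(1-1/p)}.\qedhere
\]
\end{proof}

\end{document}
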